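# Divide and Vote: The Minimax Target Risk of Source-free Domain Adaptation under Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (NeurIPS 2022) study source-free domain adaptation under $(q,\gamma)$-constant expansion. They state a target risk bound involving pseudo-label fit, consistency error and a divergence between confident and unconfident samples. We determine the best possible guarantee under class-wise expansion. Let $\mu$ bound the consistency error of the true labeling, and let $\Delta$ be the margin by which confident pseudo-labels favor the true class. For $\Delta>q$ the minimax risk has order $\min\{1,\ q+\mu/\gamma+\mu/(\Delta-q)\}$, and for $\Delta\le q$ it is bounded away from zero. The usual combination of pseudo-label fitting and consistency regularization can instead incur the product $(q+\mu/\gamma)/\Delta$. The optimal rate is attained by *Divide and Vote*, which compares two classifiers by a separate pseudo-label vote in each cell where they disagree. This one rule is minimax up to a constant for every expansion profile, and the leading constant in its guarantee cannot be lowered. For finite hypothesis classes we also find the finite-sample minimax rate up to absolute constants.

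## 1 Introduction

In source-free unsupervised domain adaptation (SFUDA), a learner receives a trained source model and unlabeled target data. Zhang et al. [1] split the target data into *source-like* samples, on which the model is confident, and *target-specific* samples. Their theory asks how well labels spread from the first group to the second when each class is well connected through augmentations, a property called expansion [2].

Two kinds of answers are available. The first adds a divergence between the two groups to the risk bound [1]. This divergence is taken within true classes, so it cannot be evaluated without labels. The second shows that a consistent classifier is nearly constant on most classes, and then divides the exceptional mass by the margin of the pseudo-labels [3]. The expansion error and the inverse margin are thus multiplied.

We show that this product comes from the training objective. A pseudo-label loss pools the votes of the whole domain. A classifier can gain votes on a small, poorly connected part of one class and spend them on mislabeling all of another class. We prevent this trade by dividing the disagreement region of two classifiers into cells, one for each ordered pair of labels. The source-like samples in a cell decide who wins it. The loser is charged the mass of the whole cell, including its target-specific samples.

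Our contributions are: 1) a risk bound for every classifier and every expansion profile, with no divergence or joint-risk term; 2) matching lower bounds, which give an additive law and the threshold $\Delta=q$ under constant expansion; 3) the finite-sample minimax rate under constant expansion, with no logarithmic gap; 4) examples in which the usual objectives have constant risk while ours tends to zero.

## 2 Related Work

**Self-training under expansion.** Wei et al. [2] introduced the expansion conditions used here and analyzed a weighted sum of pseudo-label loss and consistency error. Cai et al. [3] is the closest work. They assume a teacher margin and minimize pseudo-label loss under a consistency constraint. Our margin condition follows theirs, and Lemma A.1 refines the majority-label argument of [2, 3]. Liu et al. [4] use class-wise constant expansion with labeled source data. Lang et al. [5] allow abstaining teachers. They assume expansion between the correctly labeled, wrongly labeled and uncovered parts of a class, and bound the error of students that fit the teacher well on that class.

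**Source-free adaptation.** The analysis of [1] combines expansion with the divergence bound of Ben-David et al. [6]. Wu et al. [7] state a label propagation bound under essentially the same definition of expansion as [1]; we discuss that definition in Section 5.1. Mitsuzumi et al. [8] relate SFUDA losses to the theory of [2].

**Selection by pairwise tests.** Selecting an estimator by its worst pairwise contest is a classical idea [9, 10]. The new ingredient here is the cell-wise contest.

## 3 Preliminaries and Analysis

**Preliminary.** Let $P$ be the target distribution, $\mathcal H$ a set of classifiers $\mathcal X\to[C]$, and $h^*\in\mathcal H$ the true labeling. The set $\mathcal H$ may consist of all classifiers. Write
$$X_i=\{h^*=i\},\qquad \pi_i=P(X_i),\qquad P_i=P(\cdot\mid X_i),\qquad \epsilon(h)=P[h\ne h^*].$$
Classes of mass zero are ignored, and all sets that occur are assumed measurable.

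Let $S$ be the source-like set and $h_{pl}$ the pseudo-labeler. Both are arbitrary. The *teacher* $t$ equals $h_{pl}$ on $S$ and abstains elsewhere. The pseudo-label loss is $L(h)=P[x\in S,\ h(x)\ne t(x)]$.

Each input has a set $\mathcal B(x)$ of augmented views. A classifier $h$ is *robust* at $x$ if $h(z)=h(x)$ for all $z\in\mathcal B(x)$. Its consistency error $R(h)$ is the mass of the points at which it is not robust. Throughout, $R(h^*)\le\mu$ and $\mathcal H_\mu=\{h\in\mathcal H:R(h)\le\mu\}$.

**Assumptions.** The boundary of $A\subseteq X_i$ is
$$\partial A=\{x'\in X_i\setminus A:\ \mathcal B(x')\cap\mathcal B(x)\neq\emptyset\text{ for some }x\in A\}.$$

**Definition 3.1 (expansion).** A *profile* is a nondecreasing function $\varphi:[0,\frac12]\to[0,\frac14]$ with $\varphi(0)=0$. Class $i$ satisfies $\varphi$-expansion if $P_i(\partial A)\ge\varphi(P_i(A))$ for all $A\subseteq X_i$ with $P_i(A)\le\frac12$.

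The profile $\varphi(m)=\min\{\gamma,m\}\mathbf 1[m>q]$, with $0<\gamma\le\frac14$, gives *$(q,\gamma)$-constant expansion*. The profile $\varphi(m)=(c-1)m$, with $1<c\le\frac32$, gives *multiplicative expansion*.

Fix a profile $\varphi$ and $\Delta\in(0,\frac14]$. Class $i$ is *regular* if it satisfies $\varphi$-expansion and
$$P_i[t=i]\ge P_i[t=j]+\Delta\qquad\text{for all } j\in[C]\setminus\{i\}.$$
Let $\rho$ be the total mass of the other classes. A class with stronger expansion or a larger margin is still regular, so the upper bounds below apply to it.

**Theoretical analysis.** Call $(a,r)\in[0,\Delta]^2$ *admissible* if $r\ge\varphi(a)$ and $a+r\le\Delta$. Such a pair describes a piece of mass $a$ cut off from a class by a boundary of mass $r$. Its loss is
$$\ell(a,r)=\begin{cases}a+r,&a+r<\Delta,\\ 1,&a+r=\Delta.\end{cases}$$
The second case reflects that removing mass $\Delta$ can erase the teacher's margin. Define
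$$\Psi(\mu)=\sup\{\mathbb E\,\ell(a,r):\ \mathbb E\,r\le\mu\},$$
where the supremum is over finitely supported distributions on admissible pairs. The function $\Psi$ is nondecreasing.

**Claim 3.1.** *Under $(q,\gamma)$-constant expansion, $\Psi\equiv1$ if $\Delta\le q$. If $\Delta>q$, then*
$$\Psi(\mu)=\min\Big\{1,\ q+\frac{(1-q)\mu}{\sigma}\Big\},\qquad \sigma=\min\Big\{\gamma,\ \frac\Delta2,\ \Delta-q\Big\}.$$
*Under multiplicative expansion, $\Psi(\mu)=\min\{1,\ c\mu/((c-1)\Delta)\}$.*

For classifiers $h,g$, form the cells $Z_{ij}=\{h=i,\ g=j\}$. The mass that $h$ loses to $g$ is
$$V(h,g)=\sum_{i\ne j}P(Z_{ij})\,\mathbf 1\big[P(Z_{ij}\cap\{t=j\})\ge P(Z_{ij}\cap\{t=i\})\big].\tag{1}$$
Let $\Gamma_\mu(h)=\sup_{g\in\mathcal H_\mu}V(h,g)$. Neither quantity uses true labels. *Divide and Vote* returns
$$\hat h\in\arg\min_{h\in\mathcal H_\mu}\Gamma_\mu(h).\tag{2}$$
If the minimum is not attained, an $\eta$-approximate minimizer adds $\eta$ to the bound in (b) below.

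**Theorem 3.2 (target risk).**

*(a) Every classifier $h$ satisfies $\epsilon(h)\le\Gamma_\mu(h)+\Psi(R(h))+\rho$.*

*(b) The rule (2) satisfies $\epsilon(\hat h)\le2\Psi(\mu)+2\rho$.*

*(c) Under $(q,\gamma)$-constant expansion with $\Delta>q$, every classifier $h$ satisfies*
$$\epsilon(h)\le q+\frac{R(h)}{\sigma}+\min\Big\{\Gamma_\mu(h),\ \frac{L(h)}{\Delta-q}\Big\}+\rho .$$

**Remark 1.** The rule (2) does not use $\varphi$ or $\Delta$, so (b) holds for all their values at once. In (a) and (c), the set $S$ may be the confident set of $h$ itself, as in [1].

To state optimality, define the minimax risk
$$\mathfrak M=\sup_{(\mathcal X,\mathcal B,t,\mathcal H,P)}\ \inf_{\tilde h}\ \sup_{h^*}\ \mathbb E\,\epsilon(\tilde h).$$
Here $\tilde h$ is any randomized classifier, not necessarily in $\mathcal H$. The labeling $h^*$ ranges over the members of $\mathcal H_\mu$ for which all classes are regular.

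**Theorem 3.3 (optimality).**

*(a) For every $\varphi,\Delta,\mu$ and every $C\ge4$,*
$$\Big(1-\frac1{\lfloor C/2\rfloor}\Big)(1-\Delta)\,\Psi(\mu)\ \le\ \mathfrak M\ \le\ 2\Psi(\mu).$$

*(b) The constant $2$ is sharp. For each $\eta>0$ there are $C$ and $\Delta_0>0$ such that, under $(0,\gamma)$-constant expansion, $\mathfrak M\ge(2-\eta)\Psi(\mu)$ whenever $\Delta\le\Delta_0$, $\gamma\le\Delta/2$ and $\mu\le\gamma/2$.*

**Remark 2.** The two sides of (a) differ by a factor of at most $16/3$. Under constant expansion with $\Delta>q$, we therefore have
$$\mathfrak M\asymp\min\Big\{1,\ q+\frac\mu\gamma+\frac\mu{\Delta-q}\Big\}.\tag{3}$$
If $\Delta\le q$, then $\mathfrak M\ge3/8$ even for $\mu=0$. The lower bound in (a) uses teachers that are correct on all of $S$, so accuracy on the source-like set cannot replace the margin condition.

All proofs are in Appendix A.

## 4 Divide and Vote from Unlabeled Samples

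### 4.1 Empirical Objective

Assume constant expansion. Fix $t$ and a finite $\mathcal H$, and draw $n$ independent unlabeled points from $P$. Let $\hat P$, $\hat R$ and $\hat V$ be the empirical versions of $P$, $R$ and $V$. With $\alpha=3/\min\{\gamma,\Delta/16\}$, let $\hat h_n$ minimize over $\mathcal H$ the objective
$$\hat J(h)=\alpha\hat R(h)+\max_{g\in\mathcal H}\big[\hat V(h,g)-\alpha\hat R(g)\big].\tag{4}$$
This penalized form does not use $\mu$.

### 4.2 Sample Complexity

**Theorem 4.1.** *Let $d\ge C\ge4$ be integers, let $2q\le\Delta\le\frac1{10}$, and let $\Delta\le\kappa\le1$. Consider problems in which $|\mathcal H|\le2^d$, $h^*\in\mathcal H_\mu$, all classes are regular for $(q,\gamma)$-constant expansion, and $P_i(S)\le\kappa$ for all $i$. Put*
$$\mathcal E_n=\min\Big\{1,\ q+\Big(\mu+\frac dn\Big)\Big(\frac1\gamma+\frac1\Delta\Big)+\frac{\kappa C}{n\Delta^2}\Big\}.$$
*There are absolute constants $c_1,c_2>0$ such that:*

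*(a) On every such problem, $\mathbb E\,\epsilon(\hat h_n)\le c_1\mathcal E_n$.*

*(b) For all such parameters and every $n$, there is a tuple $(\mathcal X,\mathcal B,t,\mathcal H)$ for which every learner has expected risk at least $c_2\mathcal E_n$ on some such problem.*

**Discussion.** The additive form survives sampling. Moreover, the factor $1/\Delta^2$ multiplies only the number of classes and not the model size $d$.

## 5 Comparisons

### 5.1 Comparison with Earlier Bounds

**The bound of Zhang et al.** The main theorem of [1] states
$$\epsilon(h)\le\big(P[h\ne h_{pl}]-\epsilon_S(h_{pl})+q\big)\frac{(1+\gamma)R(h)}{\gamma\min\{q,\gamma\}}+\max_i d_{\mathcal H\Delta\mathcal H}\big(P_i(\cdot\mid S),P_i(\cdot\mid S^c)\big)+\lambda,$$
where $\epsilon_S$ is the risk conditional on $S$. The value of $\lambda$ given in their proof equals $q$ when $R(h)=0$ and $h^*\in\mathcal H$.

This statement needs two corrections. First, its definition of expansion has no upper limit on the mass of the expanding set, so the whole space violates it. Definition 3.1 restores the limit $\frac12$, as in [4], and applies expansion class by class, as the proof in [1] does.

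Second, with that limit the inequality can fail. Take two classes of mass $\frac12$. Each has one source-like and one target-specific point, which are views of each other. Let $h_{pl}=h^*$, $h\equiv1$ and $\mathcal H=\{h,h^*\}$. Confidences just above and just below the threshold meet the Lipschitz condition of [1]. Both $R(h)$ and the divergences vanish, so the inequality reads $\frac12\le q$.

Theorem 3.2(c) is a valid replacement. It has no divergence or $\lambda$, and its coefficient of $R(h)$ stays bounded as $q\to0$. It involves the teacher's margin, which Remark 2 shows to be unavoidable.

**The bound of Cai et al.** Take their source and target distributions both equal to $P$. The lemmas behind their Theorem 2.2 bound the risk by a constant times $1/\Delta$ times the mass on which the classifier departs from its class-wise majority labels. (The displayed theorem has a further factor $\mu$ that those lemmas do not supply.) Under Definition 3.1 their argument gives $O((q+\mu/\gamma)/\Delta)$. For $\Delta\ge2q$, (3) improves this by a factor of order at least $\min\{1/\gamma,1/\Delta\}$, before truncation at $1$.

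Their framework also permits several subpopulations per class, which we do not treat. Under multiplicative expansion, Claim 3.1 and Theorem 3.3 show that their product form is unavoidable.

### 5.2 Role of the Cell-wise Vote

A sharper analysis of the earlier objectives cannot give (3).

**Proposition 5.1.** *Let $q<\Delta$, $\gamma\le\frac18$ and $q+\mu>0$. There is a problem with $S=\mathcal X$, $\mathcal H=\{h^*,g\}$ and all classes regular for $(q,\gamma)$-constant expansion, such that*
$$R(g)=R(h^*)\le\mu,\qquad L(g)<L(h^*),\qquad \epsilon(g)\ge\min\Big\{\frac14,\ \frac{q+\mu/\gamma}{12\Delta}\Big\}.$$

Minimizing $L+\alpha R$ as in [2] selects $g$ for every $\alpha$. So does minimizing $L$ subject to $R\le\mu$ as in [3]. The table shows two regimes.

| Regime | Risk of these objectives in Proposition 5.1 | Risk of Divide and Vote |
|---|---|---|
| $q=0,\ \gamma=\Delta=\sqrt\mu\to0$ | at least $1/12$ | at most $4\sqrt\mu$ |
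| $\mu=0,\ \Delta=2q\to0$ | at least $1/24$ | at most $2q$ |

## 6 Conclusion

Under class-wise expansion, the function $\Psi$ determines the minimax target risk of SFUDA up to a small constant. For constant expansion, the costs of weak connectivity and of a weak teacher add, and cell-wise voting attains this sum. The results are statistical and concern a fixed teacher. We give no efficient method for optimizing (2) or (4) over neural networks, and finding one is open.

## Appendix A: Theoretical Details

### A.1 Upper bounds

**Proof of Claim 3.1.** Consider constant expansion. If $\Delta\le q$, the pair $(\Delta,0)$ is admissible and has loss $1$.

Let $\Delta>q$, and let $(a,r)$ be admissible with $r<\sigma$. Either $a\le q$, or $r\ge\min\{\gamma,a\}$. The latter forces $a\le r$, because $r<\gamma$. Hence
$$a+r\le r+\max\{q,r\}<\Delta.\tag{5}$$
So $\ell(a,r)\le q+2r\le q+(1-q)r/\sigma$, using $q<\frac14$ and $\sigma\le\frac18$. For $r\ge\sigma$ the last expression is at least $1$, so it bounds $\ell$ on all admissible pairs. Taking expectations gives the upper bound on $\Psi$. The pairs $(q,0)$ and $(\Delta-\sigma,\sigma)$ are admissible, with losses $q$ and $1$. Their mixtures attain the bound.

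For multiplicative expansion, put $\sigma'=(c-1)\Delta/c$. Every admissible pair has $\ell(a,r)\le(a+r)/\Delta\le r/\sigma'$. Mixtures of $(0,0)$ and $(\Delta/c,\sigma')$ attain the resulting bound. ∎

**Lemma A.1.** *Let class $i$ be regular, let $g$ be any classifier, and let $r_i$ be the $P_i$-mass of the points where $g$ is not robust. At least one of the following holds.*

*(i) Some admissible pair $(a,r)$ has $a+r=\Delta$ and $r\le r_i$.*

*(ii) There are a label $k$ and an admissible pair $(a,r_i)$ with $P_i[g\ne k]\le a+r_i<\Delta$.*

**Proof.** If $r_i\ge\Delta$, then (i) holds with $(0,\Delta)$. Otherwise put $b=\Delta-r_i\in(0,\frac14]$. For $J\subseteq[C]$, let $A_J$ be the set of robust points of $X_i$ whose $g$-label lies in $J$. Two robust points that share a view have the same $g$-label. Thus $\partial A_J$ contains no robust point, and
$$P_i(A_J)\le\tfrac12\quad\Longrightarrow\quad r_i\ge\varphi(P_i(A_J)).\tag{6}$$
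If some $P_i(A_J)$ lies in $[b,\frac12]$, then $r_i\ge\varphi(b)$, and (i) holds with $(b,r_i)$.

Suppose none does. Then some single label $k$ has $P_i(A_{\{k\}})>\frac12$. Otherwise each single label would have mass below $b$. These masses sum to $1-r_i>\frac34$, so adding labels one at a time would give a mass in $[b,2b)\subseteq[b,\frac12]$, a contradiction.

Now $a=P_i(A_{[C]\setminus\{k\}})$ is below $\frac12$, and hence below $b$. By (6), the pair $(a,r_i)$ is admissible. Finally $P_i[g\ne k]\le a+r_i<\Delta$. ∎

Under constant expansion with $\Delta>q$, (5) excludes case (i) when $r_i<\sigma$. Therefore
$$r_i<\sigma\quad\Longrightarrow\quad P_i[g\ne k]\le r_i+\max\{q,r_i\}\ \text{ for some label }k.\tag{7}$$

**Lemma A.2.** *Every classifier $g$ satisfies $V(h^*,g)\le\Psi(R(g))+\rho$.*

**Proof.** The cells of $(h^*,g)$ are the sets $X_i\cap\{g=j\}$. Irregular classes contribute at most $\rho$ to (1). Assign each of them the pair $(0,0)$. Assign each regular class its pair $(a,r)$ from Lemma A.1. We show that such a class contributes at most $\pi_i\ell(a,r)$.

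In case (i) this is immediate, since $\ell=1$. In case (ii) it suffices to show that the cell $X_i\cap\{g=k\}$ is not counted. This is clear if $k=i$. If $k\ne i$, then
$$P_i[g=k,\ t=i]-P_i[g=k,\ t=k]\ \ge\ P_i[t=i]-P_i[g\ne k]-P_i[t=k]\ >\ 0.$$

Giving the pair of class $i$ probability $\pi_i$ defines a distribution with $\mathbb E\,r\le R(g)$. The definition of $\Psi$ completes the proof. ∎

**Proof of Theorem 3.2.** Every cell on which two classifiers disagree is lost by at least one of them. Hence
$$P[h\ne g]\le V(h,g)+V(g,h).\tag{8}$$
Take $g=h^*\in\mathcal H_\mu$ and apply Lemma A.2 to $V(h^*,h)$. This proves (a).

Lemma A.2 also gives $\Gamma_\mu(\hat h)\le\Gamma_\mu(h^*)\le\Psi(\mu)+\rho$. Since $R(\hat h)\le\mu$, part (b) follows from (a).

The bound with $\Gamma_\mu$ in (c) follows from (a) and Claim 3.1. For the bound with $L$, let $r_i$ and $L_i$ be the consistency error and pseudo-label loss of $h$ under $P_i$. It suffices to show, for regular $i$, that
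$$P_i[h\ne i]\le q+r_i/\sigma+L_i/(\Delta-q).$$
This is trivial if $r_i\ge\sigma$. Otherwise take $k$ from (7). If $k=i$, the error is at most $q+2r_i\le q+r_i/\sigma$. If $k\ne i$, then
$$L_i\ge P_i[t=i,\ h=k]\ge\Delta-r_i-\max\{q,r_i\}\ge(\Delta-q)(1-r_i/\sigma).$$
The last step holds because $r\mapsto\Delta-r-\max\{q,r\}$ is concave, equals $\Delta-q$ at $0$, and is nonnegative at $\sigma$. Thus $1\le r_i/\sigma+L_i/(\Delta-q)$. ∎

### A.2 Population lower bounds

All our examples are finite, and $\mathcal B(x)=\{x\}$ unless stated otherwise. They fit the augmentation model of [1]: place the points far apart, let the augmentations be the maps sending each $x$ into $\mathcal B(x)$, and extend classifiers to be constant on small balls.

A *block* is a set $Y$ with $\mathcal B(x)=Y$ for all $x\in Y$. We divide its mass among its points to obtain any desired proportions of teacher labels. A class consisting of one block satisfies every profile. A *filler* is such a class, with the teacher correct on a fraction $\Delta$ and abstaining elsewhere.

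**Proof of Theorem 3.3(a).** The upper bound is Theorem 3.2(b).

On a fixed finite support, the problem defining $\Psi$ is a linear program over a simplex with one further constraint. It therefore has an optimum with at most two atoms. Split the labels into two groups, each of size at least $\lfloor C/2\rfloor$, and give each group one atom and its probability. A single atom may be repeated.

Consider a group with labels $\mathbb Z_k$, pair $(a,r)$ and mass $p$. For each $s\in\mathbb Z_k$, create points $b_s,u_s$ and a block $Y_s$. Their masses are $p/k$ times $a$, $r$ and $1-a-r$, respectively. Put
$$\mathcal B(u_s)=\{u_s,b_s\}\cup\bigcup_{s'\in\mathbb Z_k}Y_{s'}.$$
For a hidden shift $\theta\in\mathbb Z_k$, the classes are $\{b_s,u_s\}\cup Y_{s+\theta}$. Only the points $u_s$ are non-robust. The group thus contributes $pr$ to $R(h^*)$, and $R(h^*)\le\mu$.

To check expansion, take a nonempty set $A$ of conditional mass at most $\frac12$ in one class. If $A=\{b_s\}$, its boundary has conditional mass $r\ge\varphi(a)$. Otherwise $A\cup\partial A$ contains the block, whose conditional mass is at least $\frac34$. The boundary then has conditional mass at least $\frac14$.

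The teacher and the labels depend on the pair.

- If $a+r=\Delta$, let $t=s$ on $\{b_s,u_s\}$, and let $t$ abstain on the blocks. The class containing $b_s$ has label $s$.
- If $a+r<\Delta$, let $t=s$ on a part of $Y_s$ of mass $\Delta p/k$, and let $t$ abstain elsewhere. The class containing $Y_s$ has label $s$.

In both cases every class has margin $\Delta$. Let $\mathcal H$ consist of the labelings given by all shifts in the two groups. The tuple $(\mathcal X,\mathcal B,t,\mathcal H,P)$ does not depend on the shifts.

Choose the shifts uniformly. In the first case every block has a uniform label, and in the second every $b_s$ and $u_s$ does. Any rule therefore has average error at least $(1-1/k)(1-\Delta)\,p\,\ell(a,r)$ on the group. Sum over the two groups and take the supremum over distributions on admissible pairs. ∎

**Proof of Theorem 3.3(b).** Fix $k\ge2$ and put $\delta=2\Delta$. Use the labels $1,\dots,k$, the labels $1',\dots,k'$, and one filler label. Form a path
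$$Y_0,\ u_1,\ Y_1,\ \dots,\ u_k,\ Y_k$$
of blocks $Y_l$ and points $u_l$, with $\mathcal B(u_l)=\{u_l\}\cup Y_{l-1}\cup Y_l$. Assign unnormalized weights as follows.

- Each $u_l$ has weight $(1+1/k)\gamma$, and the teacher abstains on it.
- For $l<k$, the block $Y_l$ carries weight $(l+1)\delta$ with teacher label $l+1$.
- For $l>0$, the block $Y_l$ carries weight $(k-l+1)\delta$ with teacher label $l'$.
- The block $Y_0$ carries a further $k\delta$ for each of $1,\dots,k$, and $Y_k$ carries a further $k\delta$ for each of $1',\dots,k'$. Both are padded to weight $1$ with points on which the teacher abstains.

Choose $\Delta_0$ so small that the padding is possible and the interior of the path has weight at most $1/k$.

For $j\in[k]$, let $h_j$ give label $j$ to the path up to and including $u_j$, and label $j'$ to the rest. Only $u_j$ is non-robust for $h_j$. Both classes have weight in $[1,1+1/k]$.

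In the left class, a label $l\le j$ has teacher weight $(k+l)\delta$, and every other label has at most $k\delta$. In the right class, a label $l'$ with $l\ge j$ has weight $(2k-l+1)\delta$, and every other label has at most $k\delta$. The true label leads by at least $\delta$ in each class, so both margins are at least $\Delta$.

Let $A$ be a nonempty set of conditional mass at most $\frac12$ in either class. If $A$ meets the end block, its boundary has weight at least $\frac14\ge(1+1/k)\gamma$. Otherwise take the node met by $A$ that is closest to the end block. The next node toward that block lies wholly in $\partial A$ and has weight at least $(1+1/k)\gamma$. In both cases the boundary has conditional mass at least $\gamma$.

Multiply all weights by $\mu/((1+1/k)\gamma)$. The total is at most $1$ because $\mu\le\gamma/2$. Give the remainder to the filler, and let $\mathcal H=\{h_1,\dots,h_k\}$. Then $R(h_j)=\mu$ for all $j$. For uniform $j$, each end block has a label uniform over $k$ values. Hence
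$$\mathfrak M\ge2\Big(1-\frac1k\Big)\frac{\mu}{(1+1/k)\gamma}=\frac{k-1}{k+1}\cdot2\Psi(\mu).$$
Taking $k$ large completes the proof. ∎

### A.3 Finite samples

**Proof of Theorem 4.1(a).** Put $\sigma_0=\min\{\gamma,\Delta/16\}\le\sigma$, so that $\alpha=3/\sigma_0$. For a set $W$ of classes, write $\pi(W)=\sum_{i\in W}\pi_i$.

For $g\in\mathcal H$, let $I_g$ be the set of classes whose conditional consistency error $r_i$ is below $\sigma_0$. For $i\in I_g$, take a label $k_i$ from (7) and set $E_i=X_i\cap\{g\ne k_i\}$. Then
$$P(E_i)\le\tfrac58\pi_i\Delta,\qquad \sum_{i\in I_g}P(E_i)+\pi(I_g^c)\le q+\frac{R(g)}{\sigma_0}.\tag{9}$$
For $W\subseteq I_g$, define $E_W=\bigcup_{i\in W}E_i$ and $F_W=E_W\cup\bigcup_{i\notin W}X_i$.

*Uniform deviations.* Let $\mathcal F$ contain, for every $g$, all sets $E_W$ and $F_W$, the non-robust set of $g$, and $\{g\ne h^*\}$. Then $\emptyset\in\mathcal F$ and $|\mathcal F|\le2^{d+C+2}$. Define
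$$\xi=\max_{A\in\mathcal F}\max\big\{\hat P(A)-\tfrac65P(A),\ P(A)-2\hat P(A)\big\}\ge0.$$
For real $\theta$ we have $\mathbb E e^{\theta n\hat P(A)}\le\exp(nP(A)(e^\theta-1))$. Since $e^{1/3}\le\frac75$ and $e^{-2/3}\le\frac23$, it follows that $\mathbb E e^{n\xi/3}\le2|\mathcal F|$. Jensen's inequality gives $\mathbb E\xi\le3(d+C+3)/n$.

*Teacher votes.* Call class $i$ *noisy* if $|(\hat P-P)(X_i\cap\{t=j\})|\ge\pi_i\Delta/16$ for some $j\in[C]$. Chebyshev's inequality, summed over $j$, bounds the probability of this event by $256\kappa/(n\pi_i\Delta^2)$. The total mass $\nu$ of noisy classes therefore satisfies $\mathbb E\nu\le256\kappa C/(n\Delta^2)$. In a class that is not noisy, the true label leads every other label under $\hat P$ by more than $\frac78\pi_i\Delta$.

*Contests of $h^*$.* Fix $g$, and let $W=\{i\in I_g:\hat P(E_i)\ge\frac78\pi_i\Delta\}$. By (9),
$$\tfrac78\Delta\,\pi(W)\le\hat P(E_W)\le\tfrac34\Delta\,\pi(W)+\xi,$$
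so $\pi(W)\le8\xi/\Delta$. Let $G$ be the set of classes in $I_g\setminus W$ that are not noisy. For $i\in G$, the cell $X_i\setminus E_i$ is not counted in $\hat V(h^*,g)$, by the vote comparison in Lemma A.2. Hence
$$\hat V(h^*,g)\le\hat P(F_G)\le\frac65\Big(q+\frac{R(g)}{\sigma_0}+\frac{8\xi}\Delta+\nu\Big)+\xi\le\frac65(q+\nu)+\alpha\hat R(g)+\alpha\xi,$$
where the last step uses $R(g)\le2\hat R(g)+\xi$. Since $\hat R(h^*)\le\frac65\mu+\xi$, we obtain
$$\hat J(h^*)\le\tfrac65(q+\nu+\alpha\mu)+2\alpha\xi.$$

*Conclusion.* By (4) and the empirical version of (8),
$$\hat P[\hat h_n\ne h^*]\le\hat J(\hat h_n)+\hat J(h^*)\le2\hat J(h^*).$$
Thus $\epsilon(\hat h_n)\le4\hat J(h^*)+\xi$. Take expectations and use $d\ge C$. ∎

**Proof of Theorem 4.1(b).** Put $\beta=\min\{\gamma,\Delta\}$. It suffices to obtain each of the three terms below, truncated at $1$ and up to an absolute constant, and then use the example for the largest.

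*The term $q+\mu/\beta$.* Use the construction for Theorem 3.3(a). It has $|\mathcal H|\le C^2/4\le2^d$ and $P_i(S)=\Delta\le\kappa$. Samples carry no information about the shifts, and Claim 3.1 gives the required order.

*The term $d/(n\beta)$.* Let $m=d-1$ and $p=\min\{1,m/(24\beta n)\}$. For $s,e\in\mathbb F_2$ and $v\in\mathbb F_2^m$, create points $b_s$, $x_s$, $z_{v,e}$, $u_{s,v,e}$ and $u'_{s,v,e}$, with
$$\mathcal B(u_{s,v,e})=\{u_{s,v,e},\,b_s,\,z_{v,e}\},\qquad \mathcal B(u'_{s,v,e})=\{u'_{s,v,e},\,x_s,\,z_{v,e}\}.$$
The teacher labels $b_s$ by $s$ and abstains on the others. There are $2^d$ hypotheses, indexed by $(w,\theta)\in\mathbb F_2^m\times\mathbb F_2$. They assign
$$b_s,\ u_{s,v,e}\mapsto s,\qquad x_s,\ u'_{s,v,e}\mapsto s+\theta,\qquad z_{v,e}\mapsto e+\langle w,v\rangle.$$
Under $(w,\theta)$, a filler has mass $1-p$, and each class $i\in\mathbb F_2$ has mass $p/2$. The conditional distribution of class $i$ puts

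- mass $\Delta$ on $b_i$;
- mass $\beta$ uniformly on the points $u_v=u_{i,v,i+\langle w,v\rangle}$;
- mass $2\beta$ uniformly on the points $u'_v=u'_{i+\theta,v,i+\langle w,v\rangle}$;
- the remaining mass, at least $\frac35$, on $x_{i+\theta}$.

Every point of positive mass is robust for the true labeling, and the margins equal $\Delta$. Consecutive points of $b_i,u_v,u'_v,x_{i+\theta}$ share a view.

To check expansion, take $A$ with $P_i(A)\le\frac12$ and discard its null points. It omits $x_{i+\theta}$. If it contains some $u'_v$, its boundary contains $x_{i+\theta}$. Otherwise, let $f$ be the fraction of the points $u_v$ that lie in $A$. If $b_i\notin A$, then $P_i(\partial A)\ge2\beta f\ge P_i(A)$. If $b_i\in A$, then
$$P_i(\partial A)\ge\beta(1-f)+2\beta f\ge\min\{\gamma,\Delta+\beta f\}=\min\{\gamma,P_i(A)\}.$$

Choose $(w,\theta)$ uniformly. The law of the sample, apart from the bits $e$, does not depend on $(w,\theta)$. The number $N$ of sampled points of type $u$ or $u'$ has mean $3\beta pn\le m/8$, so $N\le m-1$ with probability at least $\frac78$. Given such an $N$, their vectors $v$ are linearly independent with probability at least $1-2^{N-m}\ge\frac12$. On that event the bits $e$ are independent and uniform for either value of $\theta$. The learner then errs on each $x_s$ with probability $\frac12$. Its average risk is at least $\frac7{16}\cdot\frac12\cdot\frac35\,p$.

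*The term $\kappa C/(n\Delta^2)$.* We use Assouad's method [11]. Let $k=\lfloor(C-1)/2\rfloor$ and $p=\min\{1,k\kappa/(8n\Delta^2)\}$. Take a filler of mass $1-p$, and blocks $Y_{l,s}$ of mass $p/(2k)$ for $l\in[k]$ and $s\in\mathbb F_2$. Under $\theta\in\mathbb F_2^k$, the block $Y_{l,s}$ is the class with label $(l,s+\theta_l)$.

Each block has three points, on which the teacher says $(l,0)$, says $(l,1)$, and abstains. The correctly labeled point has conditional mass $(\kappa+\Delta)/2$, the wrongly labeled point has $(\kappa-\Delta)/2$, and the third has $1-\kappa$. All assumptions hold, and $|\mathcal H|=2^k\le2^d$.

If $\theta$ and $\theta'$ differ only in coordinate $l$, then
$$\sum_x\Big(\sqrt{P_\theta(x)}-\sqrt{P_{\theta'}(x)}\Big)^2\le\frac{2p\Delta^2}{k\kappa}\le\frac1{4n}.$$
Squared Hellinger distance is subadditive over products and dominates squared total variation. The two sample laws are therefore within total variation $\frac12$. For any classifier, its errors on $Y_{l,0}\cup Y_{l,1}$ under $\theta$ and $\theta'$ sum to at least $(1-\Delta)p/k$. Averaging over $\theta$ and summing over $l$ gives risk at least $(1-\Delta)p/4$. ∎

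### A.4 Pooled objectives

**Proof of Proposition 5.1.** Let $(a,r,p_1)$ be whichever of
$$\big(q,\ 0,\ \tfrac12\big)\qquad\text{and}\qquad\big(\tfrac14,\ \gamma,\ \min\{\tfrac12,\mu/\gamma\}\big)$$
has the larger product $ap_1$. Then $r\ge\varphi(a)$ and
$$ap_1\ge\min\{\tfrac18,\ (q+\mu/\gamma)/6\}>0.$$

Class 1 has mass $p_1$ and consists of points $b,u,x$ with conditional masses $a$, $r$ and $1-a-r$. The teacher says $2$ on $b$, and $1$ on $u$ and $x$. Put $\mathcal B(u)=\{u,b,x,z\}$, where $z$ is a null point labeled $2$ by the teacher and by both hypotheses. The margin is $1-2a\ge\frac12$. A nonempty set of conditional mass at most $\frac12$ omits $x$. It either equals $\{b\}$, with boundary mass $r$, or contains $u$ and has $x$ in its boundary. So class 1 is regular.

Class 2 is a block of mass $p_2=\min\{\frac14,\ ap_1/(2\Delta)\}$. The teacher says $2$ on a fraction $(1+\Delta)/2$ of it and $1$ on the rest. Class 3 is one correctly labeled point carrying the remaining mass. Both classes are regular.

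Let $g$ agree with $h^*$, except that $g(b)=2$ and $g=1$ on the block. For both classifiers the only non-robust point is $u$, so $R(g)=R(h^*)=rp_1\le\mu$. Moreover,
$$L(g)-L(h^*)=\Delta p_2-ap_1<0.$$
Finally, since $\Delta\le\frac14$,
$$\epsilon(g)\ge p_2\ge\min\Big\{\frac14,\ \frac{q+\mu/\gamma}{12\Delta}\Big\}.\qquad∎$$
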